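# Exponentially sharp edges in hypersurface regularized image deblurring from Poisson data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypersurface potential $\sqrt{\delta^2+|\nabla u|^2}$ is a standard smooth substitute for total variation. We determine its effect on the edges of an image deblurred with the Kullback–Leibler fidelity. The setting is continuous and periodic, in dimension $2\le d\le6$, with a smooth point spread function and a positive background. For $\delta>0$ the restored image has no discontinuities. Nevertheless, along any sequence $\delta\to0$ for which it converges to a total variation solution, $\delta\ln(1+\text{largest slope})$ tends to the supremum of $J\sqrt\lambda/2$ over the edges of the limit. Here $J$ is the contrast of an edge and $\lambda\ge0$ is the first eigenvalue of its Jacobi operator. When $\lambda>0$, the edge is exponentially thin and has an explicit inverse hyperbolic sine profile. If the limit is nonconstant and nondegenerate, the $L^1$ distance between the two restorations is of exact order $\delta$. For an injective blur, such as the Gaussian one, nondegeneracy holds on an open dense set of positive continuous data.

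## 1. Introduction

In fluorescence microscopy and in astronomy, the detected image $g$ is a blurred version of the object, corrupted by Poisson noise. Given the blurring operator $H$ and a constant background $b>0$, a restored image is obtained by solving

$$\min_{u\ge0}\;K(u)+\beta R_\delta(u),\tag{1}$$

where $\beta>0$ and

$$K(u)=\int_\Omega(Hu+b)\,dx-\int_\Omega\ln(Hu+b)\,dg,\qquad R_\delta(u)=\int_\Omega\sqrt{\delta^2+|Du|^2}.$$

Up to a constant, $K$ is the Kullback–Leibler (KL) divergence. The functional $R_0$ is the total variation (TV) [2], and $R_\delta$ with $\delta>0$ is the hypersurface (HS) potential [3, 4]. We call the two models KL-TV and KL-HS, and denote their solutions by $u_0$ and $u_\delta$.

Bonettini and Ruggiero [1] designed a method that solves the discrete version of (1) for all $\delta\ge0$, in order to find out what $\delta$ does to the image. In their experiments KL-HS gives smooth images whose edges are only slightly eroded, and the reconstruction error becomes insensitive to $\delta$ once $\delta$ is small.

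The usual theory does not explain these findings. The solutions $u_\delta$ accumulate at TV solutions [5], and convexity gives errors of order $\sqrt\delta$ (see [6] for the gradient flow). In deblurring, however, this estimate controls only the blurred image $Hu_\delta$. The geometry of TV solutions is studied in [7, 8, 9]. In particular, [9] introduces a strict stability condition under which their edges persist at low noise. These works concern $\delta=0$.

For $\delta>0$, the function $u_\delta/\delta$ solves a prescribed mean curvature equation. The classical gradient estimate for this equation [10], [11, Chapter 16] is exponential in the oscillation of the solution, and this form cannot be improved [12]. It excludes jumps and gives a bound $e^{C/\delta}$ on the slope, but it does not say how steep a given restoration is.

The aim of this paper is to describe the edges of $u_\delta$ exactly, for periodic images in dimension $2\le d\le6$ and a smooth point spread function. Let $u_\delta\to u_0$ in $L^1$. Each edge $\Gamma$ of $u_0$ has a contrast $J_\Gamma$ and a Jacobi operator with first eigenvalue $\lambda_\Gamma\ge0$. With no further assumption on the data, we prove that

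$$\lim_{\delta\to0}\delta\ln\left(1+\|\nabla u_\delta\|_\infty\right)=\tfrac12\sup_\Gamma J_\Gamma\sqrt{\lambda_\Gamma},\tag{2}$$

together with a pointwise version at every gray level (Theorem 1). When $\lambda_\Gamma>0$, we find the whole profile of the edge (Theorem 2). For nonconstant nondegenerate $u_0$, we obtain $\|u_\delta-u_0\|_1\asymp\delta$, however ill-posed the deconvolution is (Theorem 3). If $H$ is injective, nondegeneracy is generic among positive continuous data (Theorem 4).

The key point concerns the additional dual component that distinguishes KL-HS from KL-TV in the primal–dual formulation of [1]. In the continuous model, this component is a positive Jacobi field on the graph of $u_\delta/\delta$. Above an edge the graph is close to a cylinder of height $J_\Gamma/\delta$, and the field decays at rate $\sqrt{\lambda_\Gamma}$ from both ends.

We also use three ideas from geometric analysis: vertical cylinders as limits of diverging graphs [13, 14], eigenfunction expansions along cylinders [15], and Sard's theorem as a way to exclude Jacobi fields [16].

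Section 2 gives the geometric formulation. Section 3 contains the analysis of the edges, and Section 4 deals with nondegenerate data. Section 5 draws the conclusions.

## 2. Geometric formulation

The following assumptions hold throughout.

- The domain is $\Omega=\mathbb R^d/\mathbb Z^d$, with $2\le d\le6$.
- The blur is $Hu=k*u$, where $k\in C^\infty(\Omega)$, $k\ge0$ and $\int k=1$.
- The datum $g$ is a finite nonnegative measure, for example a function or a finite sum of photon counts.

The constants $c,C>0$ do not depend on $\delta\in(0,1]$, and $A\asymp B$ means $cB\le A\le CB$.

The functional $K$ is convex, continuous and coercive on the nonnegative functions of $L^1$, and $R_0\le R_\delta\le R_0+\delta$. Hence solutions exist and are bounded in $BV$, and their limit points as $\delta\to0$ solve KL-TV. **From now on, $\delta\to0$ along a sequence for which $u_\delta\to u_0$ in $L^1$.** If $H$ is injective and $g$ has full support, then $u_0$ is unique and every sequence has this property.

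By convexity, $u_\delta$ solves (1) if and only if it minimizes

$$R_\delta(v)-\int h_\delta v\quad\text{over }v\ge0,\qquad h_\delta=\frac1\beta\left(H^*\frac{g}{Hu_\delta+b}-1\right).\tag{3}$$

The functions $h_\delta$ are bounded in every $C^m$ and converge to $h_0$ in $C^\infty$.

Let $P$ denote the perimeter, and set $F_h(E)=P(E)-\int_Eh$. We use this notation in $\Omega$ and also in $\Omega\times\mathbb R$, where $h$ is independent of the last variable $s$. A set is $\Lambda$-*minimal* if no compactly supported modification lowers its perimeter by more than $\Lambda$ times the modified volume. We recall the regularity theory of such sets.

**Lemma 2.1** [17, Part III], [11]. *Consider $\Lambda$-minimal sets in $\Omega$ or in $\Omega\times\mathbb R$, with $\Lambda$ fixed.*

*i) In a ball of fixed radius about any boundary point, each set is one side of a graph over the tangent plane, with uniformly bounded $C^{1,1/4}$ norm.*

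*ii) The family is compact in $L^1_{loc}$. Wherever the sets converge in $L^1_{loc}$, their boundaries converge locally in $C^1$, with multiplicity one.*

*iii) Suppose that in an open set the sets locally minimize $F_h$, with $h$ in a bounded subset of $C^\infty$. Then their boundaries are smooth there, with uniform interior bounds, and their inner unit normals satisfy*

$$\operatorname{div}\nu+h=0.\tag{4}$$

*If the sets and the functions $h$ converge, the boundaries converge smoothly and the limit is a local minimizer.*

The uniformity in i) follows by blow-up, because entire minimizing boundaries are hyperplanes in dimension at most seven. This is the only use of $d\le6$.

### 2.1. The edges of the KL-TV solution

For $\delta=0$, the functional in (3) is positively homogeneous, so its minimum is zero. Thus $F_{h_0}\ge0$ on subsets of $\Omega$. We call $E$ *tight* if $F_{h_0}(E)=0$. By the coarea formula and lower semicontinuity, $E_t=\{u_0>t\}$ is tight for every $t\ge0$.

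A *contour* is a connected component of the boundary of a tight set, oriented by the inner normal $\nu$. Near a contour $\Gamma$ we use coordinates $(y,r)$, where $y\in\Gamma$ and $r$ is the signed distance in the direction $\nu$.

Let $\mathcal M_h(v)$ be the left-hand side of (4) on the graph $r=v(y)$. The linearization of $\mathcal M_{h_0}$ at $v=0$ is the *Jacobi operator*

$$L_\Gamma=-\Delta_\Gamma-|\mathrm{II}_\Gamma|^2+\partial_\nu h_0,$$

where $\mathrm{II}_\Gamma$ is the second fundamental form. Its first eigenvalue $\lambda_\Gamma$ is simple and has a positive eigenfunction. Since $L_\Gamma$ is also the second variation of $F_{h_0}$, we have $\lambda_\Gamma\ge0$.

We call $\Gamma$ *strictly stable* if $\lambda_\Gamma>0$. In this case, for $h$ near $h_0$, the implicit function theorem gives a unique solution of (4) near $\Gamma$, depending smoothly on $h$.

Let $u^-(x)$ and $u^+(x)$ be the essential lower and upper limits of $u_0$ at $x$.

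**Lemma 2.2.** *The set $\{u^-<u^+\}$ is a disjoint union of contours, on each of which $u^-$ and $u^+$ are constant.*

*Proof.* If the boundaries of two nested tight sets touch, their components through the contact point coincide, by the strong maximum principle for (4). If $u^-(x)<t<u^+(x)$, then $x\in\partial E_t$. Hence the component $\Gamma$ of $\partial E_t$ through $x$ is the same for all these $t$. For $x'\in\Gamma$ it follows that $u^-(x')\le u^-(x)$ and $u^+(x')\ge u^+(x)$. Exchanging $x$ and $x'$ gives equality. □

These contours are the *edges* of $u_0$. We write $u_\Gamma^\pm$ for the two values, and $J_\Gamma=u_\Gamma^+-u_\Gamma^-$.

### 2.2. The graph of the KL-HS solution

Set $w=u_\delta/\delta$, $U_\delta=\{(x,s):s<w(x)\}$ and $\Sigma_\delta=\partial U_\delta$. We write the inner normal of $U_\delta$ as $(z,-\rho)$. Where $w$ is differentiable,

$$z=\frac{\nabla u_\delta}{\sqrt{\delta^2+|\nabla u_\delta|^2}},\qquad \rho=\frac{\delta}{\sqrt{\delta^2+|\nabla u_\delta|^2}}.\tag{5}$$

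The pair $(z,\rho)$ is the continuous counterpart of the dual variable in [1]. The next lemma is essentially classical. We prove it because of the positivity constraint and the uniformity in $\delta$.

**Lemma 2.3.** *The sets $U_\delta$ are $\Lambda$-minimal, with $\Lambda$ independent of $\delta$. The functions $u_\delta$ are uniformly bounded, of class $C^1$, and smooth where positive. At the points where $\rho<1/2$, we have $w>0$, the surface $\Sigma_\delta$ is smooth with uniform bounds, and*

$$\mathcal L_\delta\rho:=\left(-\Delta_{\Sigma_\delta}-|\mathrm{II}_{\Sigma_\delta}|^2+\partial_\nu h_\delta\right)\rho=0,\qquad |\nabla^m\rho|\le C_m\rho\quad(m\ge1).\tag{6}$$

*Proof.* Vertical rearrangement into a subgraph does not increase the perimeter [18, Chapter 14] and preserves the integral of $h_\delta$. By (3), $U_\delta$ therefore minimizes $F_{h_\delta}$ locally among the sets containing $\{s<0\}$. Adding this half-space to an arbitrary competitor does not increase its perimeter. Hence $U_\delta$ is $\Lambda$-minimal with $\Lambda=\sup_\delta\|h_\delta\|_\infty$.

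Since $U_\delta\cap\{s>0\}$ has finite volume, Lemma 2.1 i) shows that $\Sigma_\delta$ is compact. It meets every vertical line in a nonempty interval, so it is connected. Its area is at most $C/\delta$, and every unit horizontal slab that it crosses contains area at least $c$. Thus $\operatorname{osc}u_\delta\le C$, and the $L^1$ bound gives $u_\delta\le C$.

As $U_\delta$ is a subgraph, $\rho\ge0$. Near a point where $\rho<1/2$, the surface descends by a fixed amount, by Lemma 2.1 i). Since $\Sigma_\delta\subset\{s\ge0\}$, such a point has height at least $c$, and Lemma 2.1 iii) applies in a ball of fixed radius around it.

Equation (4) is invariant under vertical translations, so $\mathcal L_\delta\rho=0$. The Harnack inequality and interior estimates then give the rest of (6). In particular, the zero set of $\rho$ is open and closed in $\Sigma_\delta$. It is empty, because $\rho=1$ at the lowest point. Thus $\Sigma_\delta$ is the graph of a $C^1$ function, which is smooth in $\{w>0\}$ by Lemma 2.1 iii). □

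**Lemma 2.4.** *If $x_\delta\to x$ and $u_\delta(x_\delta)\to t$, then $u^-(x)\le t\le u^+(x)$.*

*Proof.* Fix $t'<t$ and a small $r>0$. By Lemma 2.1 i), each ball of radius $r$ centered in $\overline{U_\delta}$ meets $U_\delta$ in volume at least $cr^{d+1}$. Stacking such balls below $(x_\delta,w(x_\delta))$ gives

$$\int_{B(x_\delta,r)}(u_\delta-t')_+\ge cr^d(t-t')-o(1).$$

Passing to the limit shows that $u^+(x)\ge t'$. The same argument for the complement of $U_\delta$ gives the other inequality. □

## 3. The edges of the restored image

### 3.1. Steepness analysis

We first show that $\Sigma_\delta$ is almost cylindrical above an edge, and we estimate $\rho$ on such cylinders.

**Lemma 3.1.** *Let $\Gamma$ be an edge, $0<\kappa<J_\Gamma/2$, and $I_\delta=[(u_\Gamma^-+\kappa)/\delta,\,(u_\Gamma^+-\kappa)/\delta]$. There is a neighborhood $N$ of $\Gamma$ such that, for small $\delta$, the set $\Sigma_\delta\cap(N\times I_\delta)$ is a graph $r=v(y,s)$ over $\Gamma\times I_\delta$. The function $v$ and each of its derivatives tend to zero uniformly.*

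*Proof.* Choose a tubular neighborhood in which both $E_{u_\Gamma^-+\kappa/2}$ and $E_{u_\Gamma^+-\kappa/2}$ coincide with $\{r>0\}$, and let $N$ be a smaller one. By Lemma 2.4, eventually $u_\delta>u_\Gamma^+-2\kappa/3$ on each compact subset of $\{r>0\}$, and $u_\delta<u_\Gamma^-+2\kappa/3$ on each compact subset of $\{r<0\}$.

Hence, for any $s_\delta\in I_\delta$, the set $U_\delta$ translated down by $s_\delta$ converges locally to $\{r>0\}\times\mathbb R$. Since $s_\delta\to\infty$, Lemma 2.1 iii) makes the convergence smooth. It is uniform along $I_\delta$ because $s_\delta$ is arbitrary. □

**Lemma 3.2.** *Let $\Gamma$ be a contour and let $a\ge0$, $a^2\ne\lambda_\Gamma$. There is $\eta_a>0$ such that the following holds for small $\delta$. Suppose that $\Sigma_\delta$ contains a graph $r=v(y,s)$ over $\Gamma\times[s_1,s_2]$, with $U_\delta$ on the side $r>v$ and $\|v\|_{C^2}\le\eta_a$. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\rho$ on its two ends, and let $D(s)=\min(s-s_1,s_2-s)$. Then, on the graph,*

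$$\rho\le C\rho_{\max}e^{-aD(s)}\ \text{ if }a<\sqrt{\lambda_\Gamma},\qquad \rho\ge c\rho_{\min}e^{-aD(s)}\ \text{ if }a>\sqrt{\lambda_\Gamma}.$$

*Proof.* Let $\varphi>0$ be the first eigenfunction of $L_\Gamma$, and set

$$B=\varphi(y)\left(e^{-a(s-s_1)}+e^{-a(s_2-s)}\right)\asymp e^{-aD(s)}.$$

The first two derivatives of $B$ are bounded by $CB$. For small $\eta_a$ and $\delta$, the coefficients of $\mathcal L_\delta$ are as close as we wish to those of $-\partial_s^2+L_\Gamma$. Thus $\mathcal L_\delta B$ has the strict sign of $\lambda_\Gamma-a^2$.

If $B/\rho$ has an interior minimum $m$, then $B-m\rho$ has a zero minimum at that point, so $\mathcal L_\delta B\le0$ there. For $a^2<\lambda_\Gamma$, the minimum of $B/\rho$ is therefore attained at the ends. Likewise, for $a^2>\lambda_\Gamma$, the maximum is attained at the ends. □

**Theorem 1.** *Let $x_\delta\to x$ and $u_\delta(x_\delta)\to t$. If $x$ lies on an edge $\Gamma$ of $u_0$, then*

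$$\lim_{\delta\to0}\delta\ln\left(1+|\nabla u_\delta(x_\delta)|\right)=\sqrt{\lambda_\Gamma}\,\min\left(t-u_\Gamma^-,\;u_\Gamma^+-t\right).\tag{7}$$

*If $x$ lies on no edge, the limit is zero.*

*Proof.* Let $X_\delta=(x_\delta,w(x_\delta))$. By (5), the quantity in (7) differs from $\delta\ln(1/\rho(X_\delta))$ by $o(1)$. Passing to a subsequence, assume that the latter tends to $m\in[0,\infty]$. We first prove the coarse bound

$$m\le4C_1\min\left(t-u^-(x),\,u^+(x)-t\right),\tag{8}$$

with $C_1$ as in (6).

Let $0<m'<m$. Starting at $X_\delta$, follow the gradient line of $s$ on $\Sigma_\delta$ in both directions, with unit vertical speed. While $\rho<1/2$, the total speed is at most $2$ and the horizontal speed is at most $2\rho$. By (6), $\rho\le e^{-m'/(2\delta)}$ up to time $m'/(4C_1\delta)$. During this time the horizontal displacement tends to zero, while $u_\delta$ changes by $\pm m'/(4C_1)$. Lemma 2.4 gives

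$$t\pm m'/(4C_1)\in[u^-(x),u^+(x)],$$

which proves (8).

This settles all cases except $x\in\Gamma$ with $u_\Gamma^-<t<u_\Gamma^+$. In that case let $\ell=\min(t-u_\Gamma^-,u_\Gamma^+-t)$ and $0<\kappa<\ell$. For small $\delta$, the point $X_\delta$ lies on the graph of Lemma 3.1, and $\delta D(w(x_\delta))\to\ell-\kappa$.

Since $\rho_{\max}\le1$, Lemma 3.2 gives $m\ge a(\ell-\kappa)$ for $0\le a<\sqrt{\lambda_\Gamma}$. Hence $m\ge\sqrt{\lambda_\Gamma}\,\ell$, which also holds trivially if $\lambda_\Gamma=0$.

Conversely, (8) applied to points on the ends of the graph gives $\limsup\delta\ln(1/\rho_{\min})\le4C_1\kappa$. By Lemma 3.2,

$$m\le4C_1\kappa+a(\ell-\kappa)\qquad\text{for every }a>\sqrt{\lambda_\Gamma}.$$

Letting $\kappa\to0$ and $a\downarrow\sqrt{\lambda_\Gamma}$ completes the proof. □

**Corollary 1.** *Formula (2) holds, the supremum being zero if $u_0$ has no edges.*

*Proof.* For the upper bound, apply Theorem 1 along subsequences of maximum points of $|\nabla u_\delta|$. For the lower bound, apply it to points of the graph in Lemma 3.1 at which $u_\delta=(u_\Gamma^-+u_\Gamma^+)/2$. □

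### 3.2. The profile of a strictly stable edge

Let $\Gamma$ be a strictly stable edge, and let $\Gamma_\delta\to\Gamma$ be the nearby solution of (4) with $h=h_\delta$. Denote by $L_\delta$ its Jacobi operator, formed with $h_\delta$. Let $\lambda_\delta\to\lambda_\Gamma$ be the first eigenvalue of $L_\delta$, and $\varphi_\delta>0$ the corresponding eigenfunction with unit $L^2$ norm. In this subsection the coordinates $(y,r)$ refer to $\Gamma_\delta$.

**Theorem 2.** *Let $\Gamma$ be a strictly stable edge. There are constants $r_0,\gamma>0$, and numbers $t_\delta$ and $\varepsilon_\delta>0$, such that for small $\delta$, uniformly in $|r|\le r_0$,*

$$u_\delta(y,r)=t_\delta+\frac{\delta}{\sqrt{\lambda_\delta}}\operatorname{arsinh}\frac{r}{\varepsilon_\delta\varphi_\delta(y)}+O\big(\delta(\varepsilon_\delta+|r|)^\gamma\big),\tag{9}$$

$$|\nabla u_\delta|\asymp\partial_ru_\delta\asymp\frac{\delta}{\varepsilon_\delta+|r|}.\tag{10}$$

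*Moreover, $t_\delta\to(u_\Gamma^-+u_\Gamma^+)/2$ and $\delta\ln\varepsilon_\delta\to-J_\Gamma\sqrt{\lambda_\Gamma}/2$.*

*Proof.* Write $\omega=\sqrt{\lambda_\delta}$ and $\varphi=\varphi_\delta$.

*Step 1: continuation of the graph.* Regard the graph of Lemma 3.1, with $\kappa=J_\Gamma/4$, as a graph $r=v(y,s)$ over $\Gamma_\delta$. Fix a small $\eta'>0$ and then a much smaller $\eta>0$. Continue the graph to the largest interval on which

$$\|v(\cdot,s)\|_{C^1}<\eta',\qquad \mu(s):=\max_yv_s(y,s)<\eta.$$

After a translation in $s$, this interval is $(-T,T)$, where $T$ is finite and tends to infinity as $\delta\to0$. By Lemma 2.1 i), the graph extends past the endpoints, so at each of them one of the two inequalities becomes an equality.

On the graph, $\rho=v_s/\sqrt{1+|\nabla v|^2}$, and each derivative of $v$ is bounded. By (6), $v_s\asymp\rho\asymp\mu(s)$, and each derivative of $v_s$ is $O(\mu(s))$.

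The equation of $\Sigma_\delta$ differs from $\mathcal M_{h_\delta}(v(\cdot,s))=0$ only by terms that contain $v_s$ or its derivatives. Hence $\|\mathcal M_{h_\delta}(v(\cdot,s))\|_{C^1}\le C\mu(s)$. By interpolation, $v(\cdot,s)$ is small in $C^{2,1/2}$. Since $\mathcal M_{h_\delta}(0)=0$ and $L_\delta$ is uniformly invertible, the inverse function theorem gives

$$\|v(\cdot,s)\|_{C^{2,1/2}}\le C\mu(s).\tag{11}$$

As $\eta\ll\eta'$, it follows that $\mu(\pm T)=\eta$.

Set $\theta(s)=e^{-\omega(T-|s|)}$. Lemma 3.2, with $a=\frac45\sqrt{\lambda_\Gamma}$, gives $\mu\le C\eta\theta^{3/4}$. We linearize the equation of $\Sigma_\delta$ at the exact solution $\Gamma_\delta\times\mathbb R$ and use (11). This yields

$$v_{ss}-L_\delta v=Q,\qquad |Q|\le C\mu^2\le C\eta^2\theta^{3/2},\tag{12}$$

with $C$ independent of $\eta$.

*Step 2: the first mode.* Let $A(s)=\int_{\Gamma_\delta}v\varphi$. Then $A'\asymp\mu$ and $A''-\omega^2A=O(\eta^2\theta^{3/2})$. Variation of constants from $s=0$ gives

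$$A(s)=c_+e^{\omega(s-T)}-c_-e^{-\omega(s+T)}+O(\eta^2\theta^{3/2}),$$

and the derivative of the remainder satisfies the same bound. Since $A'(\pm T)\asymp\eta$, we obtain $c_\pm\asymp\eta$ for small $\eta$ and large $T$.

We now fix $\eta$. The main term equals $\varepsilon_\delta\sinh\sigma$, where

$$\varepsilon_\delta=2\sqrt{c_+c_-}\,e^{-\omega T},\qquad \sigma=\omega(s-s_0),\qquad |s_0|\le C.$$

In particular, $\theta\asymp\varepsilon_\delta\cosh\sigma$.

*Step 3: the other modes.* Let $n(s)=\|v(\cdot,s)-A(s)\varphi\|_{L^2}$, and let $\lambda'_\delta$ be the second eigenvalue of $L_\delta$. By (12),

$$n''\ge\lambda'_\delta n-C\theta^{3/2}\qquad\text{wherever }n>0.$$

Since $\lambda_\Gamma$ is simple, there is $\gamma\in(0,1/2]$ with $(1+\gamma)^2\omega^2\le\lambda'_\delta-c$. Comparison with a large multiple of $e^{-(1+\gamma)\omega T}\cosh((1+\gamma)\omega s)$ gives $n\le C\theta^{1+\gamma}$. Local elliptic estimates make this bound pointwise, so

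$$v(y,s)=\varepsilon_\delta\varphi(y)\sinh\sigma+O\big((\varepsilon_\delta\cosh\sigma)^{1+\gamma}\big).\tag{13}$$

*Step 4: inversion.* Restrict to the range where $\varepsilon_\delta\cosh\sigma$ is below a small fixed constant. By (13), $r=v(y,s)$ covers a fixed interval $[-r_0,r_0]$ in this range, and $\varepsilon_\delta\cosh\sigma\asymp\varepsilon_\delta+|r|$. Dividing (13) by $\varepsilon_\delta\varphi$ and applying $\operatorname{arsinh}$ gives

$$\sigma=\operatorname{arsinh}\frac{r}{\varepsilon_\delta\varphi}+O\big((\varepsilon_\delta+|r|)^\gamma\big).$$

This is (9), because $u_\delta$ equals $\delta\sigma/\omega$ plus a constant $t_\delta$. In the same range $v_s\asymp A'\asymp\varepsilon_\delta+|r|$, which gives (10).

Finally, for fixed $r\ne0$, formula (9) reads $u_\delta=t_\delta\pm(\delta/\omega)\ln(1/\varepsilon_\delta)+O(\delta)$. Since $u_\delta\to u_0$ in $L^1$, the two numbers $t_\delta\pm(\delta/\omega)\ln(1/\varepsilon_\delta)$ converge to $u_\Gamma^\pm$. □

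The proof also shows that $\rho<1/2$ for $|r|\le r_0$, and that $\mu\asymp\varepsilon_\delta$ where $r=0$. By Lemma 2.3 and (11),

$$u_\delta>0\ \text{ for }|r|\le r_0,\qquad z\cdot\nu=1-O(\varepsilon_\delta^2)\ \text{ on }\Gamma_\delta.\tag{14}$$

## 4. Nondegenerate data

If all contours are strictly stable, there are finitely many of them, and hence finitely many tight sets. Indeed, by Lemma 2.1 an infinite sequence of contours would accumulate smoothly at a contour, contradicting local uniqueness.

We call $u_0$ *nondegenerate* if the following two conditions hold. The first is the analogue, at fixed $\beta$, of the condition in [9].

(N1) Every contour is a strictly stable edge of $u_0$.

Under (N1), the edges $\Gamma_i$ divide $\Omega$ into finitely many connected regions $\Omega_j$, on which $u_0$ is constant.

(N2) The functions $H1_{\Omega_j}$ are linearly independent in $L^2(g)$.

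Condition (N2) is automatic when $H$ is injective and $g$ has full support. We set $e_{ij}=1$ if $\Omega_j$ borders $\Gamma_i$ on the side of its normal, $e_{ij}=-1$ if it borders $\Gamma_i$ on the other side, and $e_{ij}=0$ otherwise.

### 4.1. Convergence rate

**Lemma 4.1.** *On a compact set that meets no contour, $|\nabla u_\delta|\le C\delta$.*

*Proof.* Otherwise, along a subsequence, there are points $(x_\delta,s_\delta)\in\Sigma_\delta$ at which $\rho\to0$, with $x_\delta\to x$ in the compact set. By (6), the gradient lines of $s$ through these points become vertical over any fixed length. In particular, $s_\delta\to\infty$.

A subsequence of the sets $U_\delta$, translated down by $s_\delta$, converges to a local minimizer $U$ of $F_{h_0}$ whose boundary contains $\{x\}\times\mathbb R$. The upward translates of $U$ increase to a cylinder $E\times\mathbb R$. By Lemma 2.1, this cylinder is a local minimizer and $x\in\partial E$. Removing $E\times(0,T)$ from it gives $TF_{h_0}(E)\le2$ for every $T$. Thus $E$ is tight and $x$ lies on a contour, a contradiction. □

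**Theorem 3.** *Let $u_0$ be nondegenerate and nonconstant. Then, for small $\delta$,*

$$\|u_\delta-u_0\|_{L^1}\asymp\delta.$$

*For each edge $\Gamma$, the hypersurface $\Gamma_\delta$ lies within distance $C\delta$ of $\Gamma$, and*

$$\lambda_\delta=\lambda_\Gamma+O(\delta),\qquad \varepsilon_\delta\asymp\exp\left(-\frac{J_\Gamma\sqrt{\lambda_\Gamma}}{2\delta}\right).$$

*Proof.* Let $\Omega_{j,\delta}$ be the regions bounded by the hypersurfaces $\Gamma_{i,\delta}$. For small $r_0$, the points of $\Omega_j$ at distance at least $r_0/2$ from the edges form a connected smooth domain. Let $c_j$ be the minimum of $u_\delta$ on this domain, and set $\bar u=\sum_jc_j1_{\Omega_{j,\delta}}$.

By Lemma 4.1, $|u_\delta-\bar u|\le C\delta$ on these domains. By (10), $|u_\delta-\bar u|\le C\delta\ln(1/|r|)$ for $0<|r|\le r_0$. Hence

$$\|u_\delta-\bar u\|_1\le C\delta.\tag{15}$$

In particular, the jumps of $\bar u$ have the same signs as those of $u_0$, so

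$$R_0(\bar u)-\int h_\delta\bar u=\sum_jc_j\left(\sum_ie_{ij}|\Gamma_{i,\delta}|-\int_{\Omega_{j,\delta}}h_\delta\right).$$

If $c_j>0$, then $u_\delta>0$ on the closure of $\Omega_{j,\delta}$ by (14), and $h_\delta=-\operatorname{div}z$ there. The divergence theorem and (14) show that the corresponding bracket is $O(e^{-c/\delta})$. Therefore $R_0(\bar u)-\int h_\delta\bar u\le Ce^{-c/\delta}$.

From (3) we have $\int h_0\bar u\le R_0(\bar u)$ and $\int h_0u_0=R_0(u_0)$. Comparing $u_\delta$ with $u_\delta+u_0$ in (3) also gives $\int h_\delta u_0\le R_0(u_0)$. Combining these relations, we find

$$\int(h_0-h_\delta)(\bar u-u_0)\le Ce^{-c/\delta}.\tag{16}$$

Let $S=\|H(u_\delta-u_0)\|_{L^2(g)}$. The formula for $h_\delta$ gives $\|h_\delta-h_0\|_{C^m}\le C_mS$ and

$$\beta\int(h_0-h_\delta)(u_\delta-u_0)=\int\frac{(Hu_\delta-Hu_0)^2}{(Hu_\delta+b)(Hu_0+b)}\,dg\ge cS^2.$$

With (15) and (16), we get $S^2\le C\delta S+Ce^{-c/\delta}$, and so $S\le C\delta$.

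By smooth dependence on $h$, the hypersurface $\Gamma_{i,\delta}$ and its first eigenvalue differ by $O(\delta)$ from $\Gamma_i$ and $\lambda_{\Gamma_i}$. Thus $\hat u=\sum_jc_j1_{\Omega_j}$ satisfies $\|u_\delta-\hat u\|_1\le C\delta$ and $\|H(\hat u-u_0)\|_{L^2(g)}\le C\delta$. By (N2), $\|\hat u-u_0\|_\infty\le C\delta$, which proves the upper bound in $L^1$.

For the lower bound, (10) gives $\partial_ru_\delta\ge c\delta$ on the strip $r_0/2<r<r_0$, where $u_0$ is constant.

Finally, evaluating (9) at $r=\pm r_0$ gives $J_\Gamma=(2\delta/\sqrt{\lambda_\delta})\ln(1/\varepsilon_\delta)+O(\delta)$. This yields the estimate for $\varepsilon_\delta$. □

### 4.2. Nondegeneracy is generic

**Theorem 4.** *Assume that no Fourier coefficient of $k$ vanishes, that is, $H$ is injective. Among the positive continuous functions $g$, with the uniform norm, those whose KL-TV solution is nondegenerate form an open dense set.*

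*Proof.* The solution is unique and (N2) is automatic, so we only consider (N1).

*Openness.* Let $g$ satisfy (N1), and let $g_n\to g$. The solutions $u_n$ converge to $u_0$ in $L^1$, and the functions $h_n$ converge smoothly to $h_0$. Limits of tight sets for $h_n$ are tight for $h_0$. For large $n$, every contour for $h_n$ is therefore the unique perturbation $\Gamma_{i,n}$ of some $\Gamma_i$, and is strictly stable. The function $u_n$ is constant on the perturbed regions, and its values converge to those of $u_0$. Thus every $\Gamma_{i,n}$ is an edge.

*Density, Step 1: reduction.* Write $h_0=H^*p_0/\beta$, where $p_0=g/(Hu_0+b)-1$. Suppose that $p>-1$ is continuous, that $h=H^*p/\beta$ satisfies $F_h\ge0$, and that $u$ is a finite nonnegative combination of indicators of tight sets for $h$. By (3), $u$ is then the KL-TV solution for the datum $(1+p)(Hu+b)$.

It suffices to find such a pair $(p,u)$ arbitrarily close to $(p_0,u_0)$ in $C\times L^1$, with all contours strictly stable. Indeed, we can then add to $u$ a small multiple of the indicator of each of the finitely many tight sets. The result $u'=\sum a_E1_E$ satisfies

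$$R_0(u')\ge\int hu'=\sum a_EP(E).$$

Hence no jumps cancel, and every contour is an edge of $u'$.

*Step 2: a finite configuration.* Approximate $u_0$ by $\bar u=\sum_la_l1_{E^l}$, where $a_l>0$ and the $E^l$ are finitely many decreasing level sets of $u_0$. As in Lemma 2.2, the edges $\Gamma_1,\dots,\Gamma_N$ of $\bar u$ are disjoint contours. From now on $\Omega_j$ and $e_{ij}$ refer to $\bar u$.

Call a region *positive* if $\bar u>0$ on it. Call a union of regions *admissible* if its inner normal agrees with the orientation of each $\Gamma_i$ in its boundary. Choose thin tubular neighborhoods $N_i$ of the $\Gamma_i$, with disjoint closures.

For a smooth graph $v$ over $\Gamma_i$ in $N_i$, let $G_i(v;h)$ be its area plus the signed integral of $h$ between $\Gamma_i$ and the graph. For $m\in\mathbb R^N$, set

$$B_j(m;h)=\sum_ie_{ij}m_i-\int_{\Omega_j}h.$$

Let $E$ be admissible, and let $E(v)$ be obtained by moving its boundary components to graphs $v_i$. The terms from interior edges cancel, so

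$$F_h(E(v))=\sum_{\Gamma_i\subset\partial E}\big(G_i(v_i;h)-m_i\big)+\sum_{\Omega_j\subset E}B_j(m;h).\tag{17}$$

Choose a smooth field $\zeta$ with $\zeta=\nu$ on each $\Gamma_i$ and $|\zeta|<1$ elsewhere. Choose a smooth $\xi\ge0$ supported in the regions that are not positive, and not identically zero in any of them. For $h_*=-\operatorname{div}\zeta-\xi$,

$$F_{h_*}(E)=\int_{\partial^*E}(1-\zeta\cdot\nu)+\int_E\xi\ge0.$$

Equality holds exactly for the admissible unions of positive regions.

Put $m^0_i=|\Gamma_i|$. For both $h=h_0$ and $h=h_*$ we have

$$G_i(v;h)\ge m_i^0,\qquad B_j(m^0;h)=0\quad\text{for every positive region}.\tag{18}$$

The inequality follows by moving one boundary component of a tight set $E^l$. For the equality, let $\Omega_j\subset E^l\setminus E^{l+1}$, where the set after the last one is empty. By (17), $F_h$ takes the values $B_j$ and $-B_j$ on the admissible sets $E^{l+1}\cup\Omega_j$ and $E^l\setminus\Omega_j$. Both values are nonnegative.

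*Step 3: perturbation in the range of $H^*$.* For each positive region, take a smooth $\psi_j$ of integral one, supported in $\Omega_j$ away from the tubes. Take smooth functions $\chi_i$ equal to one on $N_i$ and zero on the other tubes. For small $\eta>0$, let $\tilde h_*,\tilde\psi_j,\tilde\chi_i$ be trigonometric polynomials within uniform distance $\eta^2$ of $h_*,\psi_j,\chi_i$. For $|\alpha_j|\le\eta$, $|\tau_i|\le\eta^2$ and a fixed $\vartheta\in(0,1)$, set

$$q=\tilde h_*+\sum_j\alpha_j\tilde\psi_j+\sum_i\tau_i\tilde\chi_i,\qquad h=(1-\vartheta)h_0+\vartheta q.$$

The operator $H^*$ is invertible on trigonometric polynomials. Thus $h=H^*p/\beta$, and for fixed $\eta$ we have $p\to p_0$ uniformly as $\vartheta\to0$.

Let $m_i=\inf_vG_i(v;h)$, which is continuous in $(\alpha,\tau)$. On the tubes, $q=h_*+O(\eta^2)$. From (18) and $G_i(0;h)=m_i^0$ we obtain

$$m_i=m_i^0+O(\vartheta\eta^2),\qquad B_j(m;h)=-\vartheta\big(\alpha_j+O(\eta^2)\big)$$

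for the positive regions. Brouwer's theorem, applied to $\alpha\mapsto\alpha+B/\vartheta$, gives for each $\tau$ an $\alpha$ at which all these $B_j$ vanish. Fix such a pair.

Let $E'$ minimize $F_h$. Since $F_h(E')\le0$ and $F_{h_0}\ge0$, we have $F_q(E')\le0$, and hence $F_{h_*}(E')\le C\eta$. By Lemma 2.1 ii), for small $\eta$ and uniformly in $\vartheta$, the set $E'$ has the form $E(v)$, where $E$ is an admissible union of positive regions. Formula (17) now shows that $F_h\ge0$, and that every contour for $h$ is the graph of a minimizer of some $G_i$.

Take minimizing sequences $v^n$ for the $G_i$. By (17), $F_h(E^l(v^n))\to0$. A subsequence of $E^l(v^n)$ converges to a tight set $\hat E^l$ that agrees with $E^l$ outside the tubes. By the preceding paragraph, $\hat E^l=E^l(v)$ for some $v$. Thus each $m_i$ is attained by a contour, and $u=\sum_la_l1_{\hat E^l}$ is close to $\bar u$ in $L^1$.

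*Step 4: strict stability.* Consider the following smooth system for $(v,\alpha,\tau)$, with $v_i\in C^{2,1/2}(\Gamma_i)$ and $j$ running over the positive regions:

$$\mathcal M_h(v_i)=0,\qquad B_j\big((G_i(v_i;h))_i;h\big)=0.\tag{19}$$

Let $Z$ be the set of solutions whose graphs have nonnegative Jacobi operators. By Step 3, every contour for $h$ occurs in an element of $Z$.

At a point of $Z$, the derivative of the second group of equations with respect to $v$ vanishes, because the graphs are stationary. Let $\varphi_i>0$ be the first eigenfunction of the $i$th Jacobi operator, with $\int\varphi_i=1$. This operator is either invertible or has range $\{f:\int f\varphi_i=0\}$.

The derivative of $\big(\int\mathcal M_h(v_i)\varphi_i,\;B_j\big)$ with respect to $(\tau,\alpha)$ is

$$\vartheta\left[\begin{pmatrix}I&0\\O(1)&-I\end{pmatrix}+O(\eta^2)\right],$$

which is invertible for small $\eta$. Hence the differential of (19) is surjective, with Fredholm index $N$. Near each point of $Z$, the solutions form a smooth manifold of dimension $N$. The elements of $Z$ are smooth, so $Z$ is separable and countably many of these manifolds cover it.

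By Sard's theorem, we can choose $\tau$ to be a regular value of the projection $(v,\alpha,\tau)\mapsto\tau$ on all these manifolds. At a point of $Z$ above $\tau$, no nonzero tangent vector has $\dot\tau=0$. An element in the kernel of a Jacobi operator would give such a vector. Therefore every contour is strictly stable, and Step 1 completes the proof. □

As an example, let $k$ be even with no vanishing Fourier coefficient, and let $\hat k_1=\int k(x)\cos(2\pi x_d)\,dx$. For $J>0$ and $2\pi\beta<|\hat k_1|$, set

$$u_0=1+J\,1_{\{0<x_d<1/2\}},\qquad g=(Hu_0+b)\left(1+\frac{2\pi\beta}{\hat k_1}\sin2\pi x_d\right).$$

Then $h_0=2\pi\sin2\pi x_d$, and $F_{h_0}(E)=\int_{\partial^*E}(1-\nu_d\cos2\pi x_d)$. Thus $u_0$ is the KL-TV solution, and the only contours are its two edges, both with $\lambda_\Gamma=4\pi^2$. Theorems 2 and 3 and Lemma 4.1 give

$$\|\nabla u_\delta\|_\infty\asymp\delta\,e^{\pi J/\delta}.$$

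## 5. Conclusions

We have described how the smoothing parameter acts on edges in the continuous periodic deblurring model, with a smooth point spread function and $2\le d\le6$. Every positive $\delta$ removes all discontinuities. As $\delta\to0$, however, a strictly stable edge is replaced by a layer of width $\exp(-(J\sqrt\lambda+o(1))/(2\delta))$. For an injective blur, all edges are of this kind on an open dense set of positive continuous data.

In the nondegenerate case, Theorems 2 and 3 give continuous counterparts of the two observations in [1]. First, the contrast measured at distance $r$ on the two sides of an edge is

$$J_\Gamma-\frac{2\delta}{\sqrt{\lambda_\delta}}\ln\frac1r+O(\delta),\qquad \varepsilon_\delta\le r\le r_0.$$

The erosion of the edge therefore grows only logarithmically with the resolution at which it is observed. Second, the squared $L^2$ error with respect to any bounded reference image changes by $O(\delta)$, since the restorations are uniformly bounded and $O(\delta)$ apart in $L^1$.

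The results do not cover denoising, nonsmooth point spread functions, or a fixed pixel grid. The joint limit in $\delta$ and the pixel size remains to be studied.
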